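# Sharp Limits on the Local Convergence of Actor-Critic Learning in Single-input Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust learning-based predictive control (r-LPC) replaces the optimizer of tube-based MPC by an actor and a costate critic. Its analysis asserts that the weights converge if the predictor is Schur stable and the networks are exact. We show that this is false and determine how much of it can be recovered. We consider single-input predictors with no eigenvalue on the unit circle, quadratic costs with the Riccati terminal weight, and small learning rates. For constant rates and fixed terminal samples, one semidefinite program gives a margin κ\* that decides convergence whenever it is nonzero. If κ\* > 0, all exact and sufficiently excited networks converge locally when the critic is fast enough. If κ\* < 0, some such networks fail from almost every initialization, at every ratio of the rates. The margin is negative for every unstable predictor, and for every controllable predictor of order at least three under some cost. For a scalar predictor with pole *a*, local convergence for all costs and all such networks holds exactly when |*a*| ≤ √3/2. For stable poles beyond this value, neither a schedule of small rates nor terminal resampling helps.

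**Index Terms**—Model predictive control, reinforcement learning, actor-critic convergence, counterexamples, linear matrix inequalities.

## I. Introduction

Tube-based model predictive control (MPC) enforces constraints under uncertainty by solving a nominal control problem at each sampling instant. A Koopman predictor makes the nominal dynamics linear [2]. Learning-based predictive control goes further and trains an actor and a critic in place of the optimizer [3].

The r-LPC scheme of Zhang, Liu, Xu, Yu, and Chen [1] combines these ideas. Its critic approximates the costate, with a target taken from the adjoint equation as in [4]. The critic descends the full gradient of its squared residual, while the actor reduces the residual of the stationarity condition. The second part of [1, Theorem 1] asserts that the weights converge to their optimal values if the approximation errors and weight regularizers vanish and the predictor matrix $A$ is Schur stable. By [1, Remark 4], the limit may be approached through repeated sweeps of a fixed horizon. Since unstable plants motivate that work, one would like to remove the Schur assumption.

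Earlier results do not settle whether this is possible. Residual-gradient critics were introduced to stabilize policy evaluation [5]. Werbos [6] showed that the standard costate critic can be unstable under a fixed policy, whereas its residual-gradient version is stable for deterministic linear plants. The closest negative result is due to Fairbank and Alonso [7], who used time-dependent basis functions to make dual heuristic programming diverge. Their example has a marginally stable plant, a fully trained actor, and an update that does not differentiate the target. On the positive side, coupled iterations for linear quadratic regulation converge under suitable conditions when the actor is linear and the critic is a full quadratic form [8], [9]. To our knowledge, no exact convergence criterion has been given for a residual-gradient costate critic and an actor with arbitrary basis functions.

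This paper provides such a criterion for single-input linear quadratic problems, under the restrictions stated in the abstract. It has three consequences.

1. The Schur assumption cannot be removed for any predictor with an eigenvalue outside the unit disk.
2. It cannot be replaced by a stronger condition on the predictor alone that admits even one controllable predictor of order at least three.
3. In order one, the correct bound on the pole is $\sqrt3/2$.

Our counterexamples represent the optimal solution exactly and are fully excited. Their critics would be stable if the actor were frozen.

We borrow the use of time-dependent basis functions from [7]. The realization of dual solutions by signals follows lossless S-procedure arguments [10], [11]. The passage from instability to almost-everywhere failure follows [12].

Section II states the learning rules, and Section III constructs the destabilizing networks. Section IV contains the theorems, Section V gives two examples, and Section VI concludes. Longer proofs are in the Appendix.

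**Notation:** We write $\|x\|_S^2=x^\top Sx$, also for indefinite $S$. Vectors, matrices, and sequences carry the Euclidean inner product $\langle\cdot,\cdot\rangle$. A superscript $+$ denotes the next prediction time, $(x,y)$ denotes stacking, and $\rho(A)$ is the spectral radius. A null set has Lebesgue measure zero.

## II. Problem Formulation and Preliminaries

### A. Control problem and learning rules

The learning process of [1] sees the plant only through the nominal predictor
$$z_{\tau+1}=Az_\tau+Bu_\tau,\qquad z_\tau\in\mathbb R^n,\quad u_\tau\in\mathbb R,$$
where $n$ is the lifted dimension and $z_0$ is given. We take the cost
$$\tfrac12\sum_{\tau=0}^{N-1}\big(\|z_\tau\|_Q^2+Ru_\tau^2\big)+\tfrac12\|z_N\|_P^2 .$$
Thus the barrier weights of [1] are zero; Remark 3 treats small positive weights in the cost. The following assumption holds throughout.

**(A1)** The pair $(A,B)$ is stabilizable, $A$ has no eigenvalue on the unit circle, $Q\succ0$, $R>0$, and $P$ is the stabilizing solution of the algebraic Riccati equation.

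Put $\bar R=R+B^\top PB$, $K=-B^\top PA/\bar R$, and $F=A+BK$. The optimal policy is $Kz$, the optimal costate is $Pz$, and the optimal trajectory is $z_\tau^*=F^\tau z_0$. Moreover,
$$P=Q+A^\top PF,\qquad RK+B^\top PF=0,\qquad A^\top PB=-\bar RK^\top. \tag{1}$$

The critic is $\hat W_c^\top h_c(z,\tau)$ and the actor is $\hat W_a^\top h_a(z,\tau)$. A *sweep* starts from $z_0$ and runs through $\tau=0,\dots,N-1$. At step $\tau$, the current actor produces $u_\tau$ and $z_{\tau+1}$, and a terminal sample $\zeta_\tau$ is supplied. With $h_c^+=h_c(z_{\tau+1},\tau+1)$ and $h_f=h_c(\zeta_\tau,N)$, the residuals are
$$\begin{aligned}
\epsilon_c&=Qz_\tau+A^\top\hat W_c^\top h_c^+-\hat W_c^\top h_c,\\
\epsilon_f&=P\zeta_\tau-\hat W_c^\top h_f,\\
\epsilon_a&=-B^\top\hat W_c^\top h_c^+-Ru_\tau .
\end{aligned}$$
The weights are then updated by
$$\begin{aligned}
\hat W_c&\leftarrow\hat W_c+\gamma_c\big(h_c\epsilon_c^\top-h_c^+\epsilon_c^\top A^\top+h_f\epsilon_f^\top\big),\\
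\hat W_a&\leftarrow\hat W_a+(\gamma_a/\bar R)\,h_a\epsilon_a .
\end{aligned}\tag{2}$$
Up to constant scalings of the weights and rates, these are the rules analyzed in [1, Theorem 1]. We study them as the number of sweeps tends to infinity. The reset after a constraint violation in [1, Algorithm 1] is not part of that theorem and is omitted here.

Except in Theorem 2(ii), the rates are constant and each sweep uses the same samples $\zeta_0,\dots,\zeta_{N-1}$.

### B. Definitions about admissible networks and failure

Let $\Sigma=\sum_{\tau<N}h_c(\zeta_\tau,N)h_c(\zeta_\tau,N)^\top$.

**Definition 1 (Admissible networks).** The networks are *admissible* if the following hold.

**(A2)** The basis functions are $C^1$ in $z$, and there are weights with $W_c^\top h_c(z,\tau)=Pz$ and $W_a^\top h_a(z,\tau)=Kz$.

**(A3)** Along the optimal trajectory,
$$\sum_{\tau<N}h_ah_a^\top\succ0,\qquad \Sigma+\sum_{\tau<N}h_ch_c^\top\succ0,\qquad \Sigma\succeq h_c(z_N^*,N)h_c(z_N^*,N)^\top .$$

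These conditions exclude failures caused by approximation error, lack of excitation, or samples that miss the terminal state. We call $(W_c,W_a)$ *the optimum*.

**Definition 2 (Failure).** Learning *fails* if the optimum is a Lyapunov unstable fixed point of the sweep and the initial weights that converge to it form a null set.

## III. Design of Destabilizing Networks

### A. Error dynamics of a sweep

Let $X=(\hat W_c-W_c)/\bar R$, $y=\hat W_a-W_a$, and $w=(X,y)$. Write $\ell=X^\top h_c$ and $v=y^\top h_a$ for the output errors, and put
$$e=\ell-A^\top\ell^++K^\top v,\qquad p=v+B^\top\ell^+ . \tag{3}$$
Since $z^+=Fz+Bv$, the identities (1) give $\epsilon_c=-\bar Re$ and $\epsilon_a=-\bar Rp$ exactly. Hence (2) becomes
$$X\leftarrow X-\gamma_c\big(h_ce^\top-h_c^+e^\top A^\top+h_fh_f^\top X\big),\qquad y\leftarrow y-\gamma_ah_ap .$$

Summing the increments, a sweep has the form
$$\mathcal T(w)=w-\Gamma G(w),\qquad \Gamma=\operatorname{diag}(\gamma_cI,\gamma_aI),\qquad G(0)=0 .$$
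The derivative $DG(w)$ is jointly continuous in $w$, the rates, and the samples. Let $J$ be its value at $w=0$ and zero rates. Derivatives of the basis functions do not contribute to $J$, since they multiply zero errors. Thus, for any $w'=(X',y')$ with outputs $\ell',v'$,
$$\langle w',Jw\rangle=\sum_{\tau<N}\Big[(\ell'_\tau-A^\top\ell'_{\tau+1})^\top e_\tau+v'_\tau p_\tau\Big]+\operatorname{tr}(X'^\top\Sigma X), \tag{4}$$
with the basis functions evaluated along $z^*$. We denote the blocks of $J$ by $J_{cc},J_{ca},J_{ac},J_{aa}$.

**Lemma 1 (Determinant test).** If (A2) holds and $\det J<0$, there is $\gamma_0>0$ such that the optimum is unstable for all $(\gamma_c,\gamma_a)\in(0,\gamma_0]^2$. If the basis functions are polynomial in $z$, learning fails for all these rates.

*Proof:* For small $\gamma_0$, the matrix $D\mathcal T(0)$ is invertible and
$$\det(I-D\mathcal T(0))=\det\Gamma\,\det DG(0)<0 .$$
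Its characteristic polynomial is therefore negative at $1$, so it has a real eigenvalue greater than $1$.

We use the center-stable manifold theorem [13, Theorem III.7]. At a fixed point of a $C^1$ local diffeomorphism with an eigenvalue outside the unit disk, the points whose forward orbits stay in a small neighborhood lie on a $C^1$ submanifold of positive codimension. This gives instability.

Every orbit converging to $0$ eventually lies on this submanifold. A polynomial map whose Jacobian determinant is not identically zero is a local diffeomorphism off a null set, so its preimages of null sets are null. The countable union of the iterated preimages of the submanifold is thus null. □

### B. The convergence margin

**Definition 3 (Margin).** The margin $\kappa^*$ is the supremum of the numbers $\kappa$ for which there are $Z\in\mathbb R^{n\times n}$ and $S=S^\top$ such that
$$(Z\ell-A^\top Z\ell^+)^\top e+vp\ \ge\ \kappa v^2+\|\ell\|_S^2-\|\ell^+\|_S^2 \tag{5}$$
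for all $(\ell,\ell^+,v)\in\mathbb R^{2n+1}$, with $e$ and $p$ given by (3).

Condition (5) is a linear matrix inequality of size $2n+1$ in $(\kappa,Z,S)$. It depends only on $(A,B,K)$. Taking $\ell=\ell^+=0$ shows that $\kappa^*\le1$.

A *profile* is a pair of finitely supported sequences $\phi_\tau\in\mathbb R^r$, $\psi_\tau\in\mathbb R$, $\tau\in\mathbb Z$. Its matrix $J^p$ is given by (4) with $h_c=\phi$, $h_a=\psi$, $\Sigma=0$, and summation over $\mathbb Z$. We require $J^p_{cc}\succ0$ and $\psi\ne0$, and set
$$m(\phi,\psi)=1-J^p_{ac}(J^p_{cc})^{-1}J^p_{ca}/J^p_{aa}.$$
This number has the sign of $\det J^p$.

**Lemma 2 (Profiles approach the margin).** The margin is finite. If $\kappa^*<1$, there is a sequence of profiles with $r\le n$ and $m(\phi,\psi)\to\kappa^*$.

*Proof:* See Appendix A. □

**Lemma 3 (Frequency bounds).** Let
$$g(s)=1-sK(I-sA)^{-1}B=\frac{\det(I-sF)}{\det(I-sA)} .$$
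Then $\kappa^*\le\min_{|s|=1}\operatorname{Re}g(s)$, and $\kappa^*\ge0$ implies that $A$ is Schur stable. If $A$ is Schur stable, then
$$\kappa^*\ge1-\|K\|\max_{|s|=1}\|(I-sA)^{-1}B\|. \tag{6}$$

*Proof:* See Appendix B. □

A positive margin thus requires a positive real return difference, which recalls Ljung's conditions for recursive identification [14].

### C. From a profile to admissible networks

**Lemma 4 (Embedding).** Let $m(\phi,\psi)<0$ and $\sigma>0$. Let $C$ be a matrix whose row space contains $K$, with $\sum_{\tau\ge0}(Cz^*_\tau)(Cz^*_\tau)^\top\succ0$. Translate the profile so that its support ends at $N-1$, and set
$$h_c=(z,\phi_\tau),\qquad h_a=(Cz,\psi_\tau).$$
For all large $N$ and all samples with $\sum_\tau\zeta_\tau\zeta_\tau^\top\succeq\sigma NI$, the networks are admissible and $\det J<0$.

*Proof:* Condition (A2) is immediate. On the support of the profile, $z_\tau^*\to0$ as $N\to\infty$, so the actor's Gram matrix tends to a positive definite block diagonal matrix. Also $\Sigma\succeq\operatorname{diag}(\sigma NI,0)$, $\phi_N=0$, and $\sum\phi_\tau\phi_\tau^\top\succ0$ because $J^p_{cc}\succ0$. These facts give (A3).

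Separate the weights of the state-dependent basis functions from those of the profile. Then
$$J=\begin{bmatrix}J^s&E\\E'&J^p\end{bmatrix},\qquad E,E'\to0\quad\text{as }N\to\infty, \tag{7}$$
and only $J^s_{cc}$ depends on the samples. We have $J^s_{cc}\succeq\sigma NI$, the blocks $J^s_{ca},J^s_{ac}$ are bounded, and $J^s_{aa}$ has a positive definite limit. So the symmetric part of $J^s$ is uniformly positive definite for large $N$. Hence $\det J^s>0$, the inverse $(J^s)^{-1}$ is bounded, and
$$\det J=\det J^s\,\det\big(J^p-E'(J^s)^{-1}E\big)<0. \qquad\square$$

## IV. Main Theoretical Results

**Theorem 1 (Convergence criterion).** Assume (A1), constant rates, and fixed samples.

(i) Let $\kappa^*>0$. For every $N$, $z_0$, and admissible networks, there is $\eta_0>0$ with the following property. For each ratio $\gamma_a/\gamma_c\in(0,\eta_0]$, the optimum is locally exponentially stable once $\gamma_c$ is small enough.

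(ii) Let $\kappa^*<0$. Then $K\neq0$. Fix $z_0$ with $Kz_0\ne0$, and fix $\sigma>0$. For every large $N$, there are a critic with at most $2n$ basis functions and an actor with two that have the following property. For any samples with $\sum_\tau\zeta_\tau\zeta_\tau^\top\succeq\sigma NI$, the networks are admissible, and there is $\gamma_0>0$ such that learning fails for all $(\gamma_c,\gamma_a)\in(0,\gamma_0]^2$.

*Proof:* See Appendix C. □

In order one, the margin has a closed form and both parts can be strengthened.

**Theorem 2 (Sharp scalar threshold).** Assume (A1) with $n=1$, $A=a$, $0<|a|<1$, and $B\ne0$. Put
$$\beta=B^2P/\bar R\in(0,1),\qquad \theta=\frac{\beta}{4(1-a^2)} .$$
If $|a|>1/2$, then $\kappa^*=1-\theta$. Moreover, the following hold.

(i) Let $\theta<1$. For every $N$, $z_0$, fixed samples, and admissible networks, there is $\gamma_0>0$ such that the optimum is locally exponentially stable for all constant rates in $(0,\gamma_0]^2$.

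(ii) Let $\theta>1$ and $z_0\ne0$, and let $\mathcal Z_f$ be compact. For every large $N$, there are networks $h_c=(z,\phi_\tau)$, $h_a=(z,\psi_\tau)$ with two weights each, and $\gamma_0>0$, with the following property. Prescribe any sequence of rates in $(0,\gamma_0]^2$, one pair per sweep, and any sequence of samples in $\mathcal Z_f$. Then the initial weights that converge to the optimum form a null set. The networks are admissible in every sweep with $\sum_\tau\zeta_\tau^2\ge(z_N^*)^2$.

In particular, $\theta<1$ for all $Q,R>0$ if and only if $|a|\le\sqrt3/2$.

*Proof:* See Appendix D. □

Part (ii) covers decreasing rates and both orders of time-scale separation. By Fubini's theorem, it also covers the fresh random terminal samples of [1, Algorithm 1].

**Remark 1.** For $a>0$, the condition $\theta<1$ reads $F>4a^3-3a$. Write $a=e^{-\omega_oT}$ and $F=e^{-\omega_cT}$, where $T$ is the sampling period. As $T\to0$, the threshold becomes $\omega_c=9\omega_o$. Under fast sampling, the guarantee therefore ends when the optimal loop is nine times as fast as the open loop.

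**Theorem 3 (Conditions on the predictor alone).** Assume (A1).

(i) If $\rho(A)>1$, then $\kappa^*<0$ for all $Q$ and $R$.

(ii) If $n\ge3$ and $(A,B)$ is controllable, then $\kappa^*<0$ for some $Q\succ0$ and $R>0$.

(iii) If $\rho(A)<1$ and $Q$ is fixed, then $\kappa^*>0$ for all large $R$.

*Proof:* See Appendix E. □

**Remark 2.** The rate conditions in [1, Theorem 1] hold for all small rates, and our basis functions are bounded on bounded sets. The results above therefore contradict the weight convergence asserted there, in the repeated-sweep form of [1, Remark 4]. The proof in [1] applies the optimal costate recursion at the successor state generated by the *learned* actor. This drops the term $K^\top v$ in (3), through which actor errors drive the critic.

The classical target of dual heuristic programming [6] also contains the derivative of the policy. To first order, it replaces $e$ by $e-K^\top p=\ell-F^\top\ell^+$, which does not involve $v$. Our negative results do not apply to that target. Nor do they concern the backup policy with which [1] protects the closed loop.

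**Remark 3.** The instability in Theorem 1(ii) survives a small barrier weight $\mu>0$ in the cost. Suppose the convex barriers are smooth near the optimal states, the optimal inputs, and the samples. By the implicit function theorem, the optimal costate $\lambda^*_\mu(z,\tau)$ and policy $u^*_\mu(z,\tau)$ are locally smooth in $(z,\mu)$. Replace the basis functions $z$ and $Kz$ by $P^{-1}\lambda_\mu^*$ and $u_\mu^*$. The networks remain exact, and all residuals vanish at the optimum. The matrix $J$ is continuous in $\mu$, so $\det J<0$ persists and the instability argument of Lemma 1 applies.

## V. Analytical Examples

### A. A stable predictor with horizon ten

The basis functions used in the simulations of [1] include $\tau$ and $\tau^2$. Combinations of these already cause failure. Take $a=0.95$, $B=Q=1$, $R=0.02$, $N=10$, and
$$h_c=(z,\phi_\tau),\quad\phi_\tau=\tau(10-\tau),\qquad h_a=(z,\psi_\tau),\quad\psi_\tau=\tau(7-\tau).$$
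For any $z_0\ne0$ and any fixed samples with $\sum\zeta_\tau^2\ge(z^*_{10})^2$, the networks are admissible. Since $P\ge1$, we have $0.98<\beta<1$ and $0<F=a(1-\beta)<0.019$.

Regard sequences as vectors indexed by $0,\dots,9$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(z^*,\psi)$. With $h_1=z^*$ and $h_2=\phi$, the matrix $H=J_{cc}-J_{ca}J_{aa}^{-1}J_{ac}$ has entries
$$H_{ij}=\Sigma_{ij}+\big\langle h_i-ah_i^+,\ h_j-ah_j^++a\beta\,\Pi h_j^+\big\rangle .$$
Thus $H_{11}=\Sigma_{11}+(1-aF)(1-F^2)\|z^*\|^2>0$. Also $H_{12}=(1-aF)\langle z^*,\phi-F\phi^+\rangle=0$, because the sum telescopes and $\phi_0=\phi_{10}=0$.

Put $b=a\phi^+$ and $d=\phi-b$. Direct summation gives
$$\|d\|^2=321.8325,\quad\langle d,\psi\rangle=-270.6,\quad\langle b,\psi\rangle=1128.6,\quad\|\psi\|^2=948 .$$
Let $o$ be the unit vector in the direction $(F^\tau)$. Geometric series give $8.5\le\langle b,o\rangle\le9.1$ and $|\langle\psi,o\rangle|\le0.35$. The telescoping identity gives $\langle d,o\rangle=-\beta\langle b,o\rangle$.

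Hence the part $\psi^\perp$ of $\psi$ orthogonal to $o$ satisfies $\langle d,\psi^\perp\rangle\le-267$ and $\langle b,\psi^\perp\rangle\ge1125$. Therefore
$$H_{22}=\|d\|^2+\beta\langle d,\Pi b\rangle\le322-0.98\Big(0.98\cdot8.5^2+\frac{267\cdot1125}{948}\Big)<-57 .$$
So $\det J<0$, and learning fails for all small constant rates by Lemma 1.

### B. Shared basis functions and an arbitrarily small matrix A

Failure also occurs with $h_a=h_c$, the choice made in [1]. For any $0<a<1$, take
$$A=a\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad R=1,\quad P=\begin{bmatrix}1&t\\t&P_{22}\end{bmatrix},\quad t=\frac3{a^4}.$$
Then $K=-\frac a2[\,1\ \ 1+t\,]$, and $F$ has eigenvalues $a/2$ and $a$.

Define $Q=P-A^\top PA+2K^\top K$. We have $Q_{11}=1-a^2/2$, and only $Q_{22}$ depends on $P_{22}$, with slope $1-a^2$. So (A1) holds for large $P_{22}$.

Choose a finitely supported scalar sequence $\phi=\psi$ with $\|\phi\|=1$ and $\langle\phi,\phi^+\rangle=a$; Appendix D shows that one exists. Then
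$$J^p_{cc}=I-a(A+A^\top)+AA^\top=\operatorname{diag}(1,1-a^2),$$
and $J^p_{ca}=(I-aA)K^\top$, $J^p_{ac}=aB^\top$, $J^p_{aa}=1$. This gives
$$m(\phi,\phi)=\tfrac12(a^2-1)-a^4<0 .$$
For $z_0=(0,1)$, the vectors $z_0$ and $Fz_0$ are independent, so Lemma 4 applies with $C=I$. For the horizons and samples of that lemma, learning with $h_a=h_c=(z,\phi_\tau)$ fails for all small constant rates.

## VI. Conclusions

For single-input linear quadratic problems satisfying (A1), a nonzero margin determines whether the r-LPC rules, with small constant rates and fixed samples, can be tuned to converge locally for all admissible networks. Schur stability is necessary for this but not sufficient. The sharp bound in order one is $\sqrt3/2$. From order three onward, any valid condition for controllable predictors must involve the cost or the networks. The case $\kappa^*=0$, multiple inputs, large learning rates, and global convergence for positive margins are not settled here.

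## Appendix

### A. Proof of Lemma 2

*Strict feasibility.* Splitting $A$ into its stable and antistable parts gives $S_0=S_0^\top$ with $S_0-AS_0A^\top\succ0$. Consider the form
$$\|\ell-A^\top\ell^+\|^2-\varepsilon\big(\|\ell\|_{S_0}^2-\|\ell^+\|^2_{S_0}\big). \tag{8}$$
In the variables $(\ell-A^\top\ell^+,\ell^+)$, its diagonal blocks are $I-\varepsilon S_0$ and $\varepsilon(S_0-AS_0A^\top)$, and its off-diagonal blocks are $O(\varepsilon)$. It is therefore positive definite for small $\varepsilon>0$. Hence (5) holds strictly with $Z=I$, $S=\varepsilon S_0$, and $\kappa$ sufficiently negative. In particular, $\kappa^*$ is finite.

*Duality.* A strictly feasible semidefinite program with finite value has a dual optimizer with the same value [15, Theorem 3.1]. Factor this positive semidefinite optimizer into outer products of vectors $(\ell_j,\ell_j^+,v_j)$, $j=1,\dots,2n+1$. Dual feasibility and optimality read
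$$\sum_jv_j^2=1,\qquad\sum_j\ell_j\ell_j^\top=\sum_j\ell_j^+\ell_j^{+\top},\qquad\sum_jv_jp_j=\kappa^*,$$
$$\sum_j(Z\ell_j-A^\top Z\ell_j^+)^\top e_j=0\quad\text{for all }Z. \tag{9}$$

Write $\sum_j\ell_j\ell_j^\top=X^\top X$, where $X\in\mathbb R^{r\times n}$ has full row rank. Here $r\ge1$, since otherwise $\kappa^*=1$. Then $\ell_j=X^\top h_j$ and $\ell_j^+=X^\top h_j^+$, with $\sum_jh_jh_j^\top=\sum_jh_j^+h_j^{+\top}=I_r$.

Define $J^\circ$ by (4), summing over the triples $(h_c,h_c^+,h_a)=(h_j,h_j^+,v_j)$, with $\Sigma=0$. Summing (8) at the points $(X'^\top h_j,X'^\top h_j^+)$ cancels the $S_0$ terms and shows that $J^\circ_{cc}\succ0$.

Every $X'\in\mathbb R^{r\times n}$ equals $XZ^\top$ for some $Z$, so (9) says that $J^\circ_{cc}X+J^\circ_{ca}=0$. Since $J^\circ_{aa}=1$,
$$1-J^\circ_{ac}(J^\circ_{cc})^{-1}J^\circ_{ca}=\sum_jv_jp_j=\kappa^* .$$

*Realization.* Let $\mathbf h,\mathbf h^+,\mathbf v$ have columns $h_j,h_j^+,v_j$. Both $\mathbf h$ and $\mathbf h^+$ have orthonormal rows, so $\mathbf h^+=\mathbf hU$ for an orthogonal matrix $U$.

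For each $j$, form a block of length $L$ whose $t$th entry consists of the $j$th columns of $\mathbf hU^t$ and $\mathbf vU^t$. Concatenate the blocks, separated by single zeros, to obtain $(\phi,\psi)$.

For each $t<L$, orthogonality shows that the outer products of $(\phi_\tau,\phi_{\tau+1},\psi_\tau)$ at position $t$, summed over the blocks, equal the sum of the outer products of $(h_j,h_j^+,v_j)$. The block ends contribute $O(1)$. Hence $J^p/L\to J^\circ$, and $m(\phi,\psi)\to\kappa^*$. □

### B. Proof of Lemma 3

Inequality (5) extends to complex vectors by adding its instances for the real and imaginary parts. For $|s|=1$, take $v=1$, $\ell=-(I-sA^\top)^{-1}K^\top$, and $\ell^+=s\ell$. Then $e=0$, the $S$ terms cancel, and $p=g(s)$. Hence $\kappa^*\le\operatorname{Re}g(s)$.

Suppose $\kappa^*\ge0$. Since $F$ is Schur stable, $1/g$ is analytic on the closed unit disk. Its real part is nonnegative on the circle and equals $1$ at the origin, so it is positive in the open disk. Thus $\det(I-sA)\ne0$ for $|s|<1$, and (A1) gives $\rho(A)<1$.

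Now let $A$ be Schur stable, and let $\nu$ be the maximum in (6). For any profile, take $y=1$ and $X=-(J^p_{cc})^{-1}J^p_{ca}$, and put $d=\ell-A^\top\ell^+$. Testing (4) with $(X,0)$ gives $\langle d,d+K^\top\psi\rangle=0$, so $\|d\|\le\|K\|\|\psi\|$. Since $\ell_\tau=\sum_{k\ge0}(A^\top)^kd_{\tau+k}$, Parseval's identity gives $\|B^\top\ell^+\|\le\nu\|d\|$. Therefore
$$m(\phi,\psi)=1+\langle\psi,B^\top\ell^+\rangle/\|\psi\|^2\ge1-\nu\|K\| .$$
Lemma 2 yields (6) if $\kappa^*<1$, and (6) is trivial otherwise. □

### C. Proof of Theorem 1

(i) Fix a solution of (5) with $\kappa>0$. By Lemma 3, $A$ is Schur stable. Taking $v=0$ and $\ell=A^\top\ell^+$ in (5) gives $S\succeq ASA^\top$, and iteration gives $S\succeq0$. Taking $v=0$ and $\ell^+=0$ gives $(Z+Z^\top)/2\succeq S$. With (A3), it follows that
$$\operatorname{tr}(ZX^\top\Sigma X)\ge\operatorname{tr}(SX^\top\Sigma X)\ge\|\ell_N\|_S^2 . \tag{10}$$

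Next, $J_{cc}\succ0$. Indeed, $\langle X,J_{cc}X\rangle=0$ forces $\Sigma X=0$ and $\ell_\tau=A^\top\ell_{\tau+1}$ for all $\tau<N$. By (A3), $\ell_N=0$, so $\ell\equiv0$ and $X=0$.

Put $Y=J_{cc}^{-1}J_{ca}$ and $M=J_{aa}-J_{ac}Y$. Given $y$, take $X=-Yy$, so that $Jw=(0,My)$. Test (4) with $w'=(XZ^\top,y)$, for which $\ell'=Z\ell$. Summing (5) and using (10),
$$y^\top My\ge\kappa\sum_{\tau<N}v_\tau^2+\|\ell_0\|_S^2\ge\kappa\,y^\top J_{aa}y .$$
Thus $M+M^\top\succ0$.

Let $\eta=\gamma_a/\gamma_c$. In the coordinates $(X+Yy,y)$, the matrix $J_\eta=\operatorname{diag}(I,\eta I)J$ becomes
$$\begin{bmatrix}J_{cc}+\eta YJ_{ac}&\eta YM\\ \eta J_{ac}&\eta M\end{bmatrix}.$$
Its symmetric part is positive definite for all small $\eta>0$, so the eigenvalues of $J_\eta$ have positive real parts. For each such $\eta$, the matrix $D\mathcal T(0)=I-\gamma_cJ_\eta+o(\gamma_c)$ is Schur stable for small $\gamma_c$. This gives local exponential stability.

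(ii) If $K=0$, then $A=F$ is Schur stable and (6) gives $\kappa^*=1$. So $K\ne0$. Lemma 2 supplies a profile with $r\le n$ and $m<0$. Apply Lemma 4 with $C=K$, and then Lemma 1. □

### D. Proof of Theorem 2

We have $BK=-a\beta$ and $F=a(1-\beta)$. After replacing $X$ by $BX$, the errors (3) read
$$e=\ell-a\ell^+-a\beta v,\qquad p=v+\ell^+ .$$
Put $\delta=1-a^2$. Expanding both sides verifies the identity
$$\frac{(\ell-a\ell^+)e}{\beta\delta}+vp=(1-\theta)v^2+\frac{\ell^2-(\ell^+)^2}{\beta}+\frac{(\ell^+-a\ell+\beta v/2)^2}{\beta\delta}. \tag{11}$$
Hence $\kappa^*\ge1-\theta$.

*1) An extremal profile.* Let $|a|>1/2$ and $c=(3a^2-1)/(2a^3)$. The factorizations
$$2t^3-3t^2+1=(t-1)^2(2t+1),\qquad 2t^3+3t^2-1=(t+1)^2(2t-1),$$
evaluated at $t=|a|$, show that $|c|<1$.

Every number in $(-1,1)$ equals $\langle\phi,\phi^+\rangle$ for some finitely supported unit sequence. Indeed, the constant and alternating unit sequences of length $L$ give $\pm(1-1/L)$, and the sphere is connected. Choose $\phi$ with value $c$, and set $\psi=2(a\phi-\phi^+)/\beta$.

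Direct calculation gives $J^p_{cc}+J^p_{ca}=1-3a^2+2a^3c=0$. The last square in (11) vanishes at $(\ell,v)=(\phi,\psi)$, so summing (11) gives $J^p_{ac}=-\theta J^p_{aa}$. Therefore
$$J^p=\begin{bmatrix}j_1&-j_1\\-\theta j_2&j_2\end{bmatrix},\qquad j_1,j_2>0. \tag{12}$$
Summing any instance of (5) along this profile gives $\kappa\le1-\theta$. Thus $\kappa^*=1-\theta$.

*2) Proof of (i).* Let $\Omega=\operatorname{diag}(I/(\beta\delta),I)$. By (4) and (11),
$$\begin{aligned}\langle\Omega w,Jw\rangle={}&(1-\theta)\sum_\tau v_\tau^2+\frac{\ell_0^2}\beta+\frac{X^\top\Sigma X-\delta\ell_N^2}{\beta\delta}\\&+\frac1{\beta\delta}\sum_\tau\Big(\ell_{\tau+1}-a\ell_\tau+\frac\beta2v_\tau\Big)^2 .\end{aligned}$$
Each term is nonnegative by (A3). If all vanish, then $v\equiv0$, $\ell\equiv0$, and $\Sigma X=0$, so $w=0$. The form is thus positive definite.

For $V(w)=\langle w,\Omega\Gamma^{-1}w\rangle$, we have
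$$V(\mathcal T(w))-V(w)=-2\langle\Omega w,G(w)\rangle+\langle G(w),\Omega\Gamma G(w)\rangle .$$
This is bounded above by a negative multiple of $\|w\|^2$ when $w$ and both rates are small, whatever their ratio. This proves (i).

*3) Scaling for (ii).* Since $\theta>1$ forces $|a|>\sqrt3/2$, the profile (12) is available. Translate it as in Lemma 4. For large $N$ it vanishes at $\tau=0$ and $\tau=N$, which gives the stated admissibility because $z_0\ne0$.

The decomposition (7) holds. With $\Lambda=\sum_{\tau<N}(z_\tau^*)^2\ge z_0^2$,
$$J^s=\Lambda\begin{bmatrix}(1-aF)^2&-a\beta(1-aF)\\F&1\end{bmatrix}+\operatorname{diag}\Big(\sum_\tau\zeta_\tau^2,\,0\Big).$$
Since $a^2(1-\beta^2)<1$, there is $\omega$ with $|F|<\omega<(1-aF)/(|a|\beta)$.

Number the profile weights $1,2$ and the state weights $3,4$, critic first. Measure weights $2$ and $4$ in units of $\sqrt\theta$ and $\omega$. This scaling commutes with $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_4)$.

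Let $\bar J$ be the block diagonal part of the scaled $J$, and let $i'$ be the other index in the block of $i$. Put $q=2\sqrt\theta$. There is $c_0>0$, independent of $N$ and the samples, such that
$$\begin{aligned}
\bar J_{ii}+c_0&\le-\bar J_{ii'}\le q\bar J_{ii}-c_0, && i=1,2,\\
\bar J_{ii}&\ge|\bar J_{ii'}|+c_0, && i=3,4.
\end{aligned}\tag{13}$$

Fix $N$ so large that $\|J-\bar J\|_\infty\le c_0/(4q)$. By compactness of $\mathcal Z_f$, there are a ball $\mathcal U$ about $0$ and $\gamma_0>0$ such that $\|DG-J\|_\infty\le c_0/(4q)$ on $\mathcal U$, for all samples and all rates up to $\gamma_0$. Decrease $\gamma_0$ so that, for all samples,

- $\gamma_0\bar J_{ii}\le1$ for all $i$;
- $\gamma_0(q|\bar J_{ii'}|+c_0)\le1$ for $i=1,2$;
- $D\mathcal T(0)$ is invertible.

*4) An invariant cone.* While two orbits lie in $\mathcal U$, their difference $\Delta$ is mapped by one sweep to
$$\tilde\Delta=\Delta-\Gamma(\bar J\Delta+\xi),\qquad\|\xi\|_\infty\le\frac{c_0}{2q}\|\Delta\|_\infty .$$
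Consider the cone
$$\varrho:=\min(\Delta_1,\Delta_2)>0,\qquad\Delta_1,\Delta_2\le q\varrho,\qquad|\Delta_3|,|\Delta_4|\le\varrho .$$
In this cone, $\|\xi\|_\infty\le c_0\varrho/2$. By (13),
$$\begin{aligned}
\tilde\Delta_i&\ge(1-\gamma_i\bar J_{ii})\varrho+\gamma_i(|\bar J_{ii'}|-c_0/2)\varrho\ge\varrho, && i=1,2,\\
|\tilde\Delta_i|&\le(1-\gamma_i\bar J_{ii})\varrho+\gamma_i(|\bar J_{ii'}|+c_0/2)\varrho\le\varrho, && i=3,4.
\end{aligned}$$

It remains to bound $\tilde\Delta_i$ above for $i=1,2$. If $\Delta_{i'}=\varrho$, then
$$\tilde\Delta_i\le(1-\gamma_i\bar J_{ii})q\varrho+\gamma_i(|\bar J_{ii'}|+c_0/2)\varrho\le q\varrho .$$
Otherwise $\Delta_i=\varrho$, and $\tilde\Delta_i\le\varrho+\gamma_0(q|\bar J_{ii'}|+c_0)\varrho\le2\varrho\le q\varrho$. So the cone is invariant, and $\varrho$ never decreases.

Let $\mathcal E_k$ be the Borel set of weights whose orbit, started at sweep $k$, stays in $\mathcal U$ and tends to $0$. No two points of $\mathcal E_k$ have their difference in the cone. Thus $\mathcal E_k$ meets each line parallel to $(1,1,0,0)$ at most once, and it is null by Fubini's theorem.

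Each sweep is polynomial with invertible derivative at $0$. As in Lemma 1, the initial weights that reach $\mathcal E_k$ at sweep $k$ form a null set. The union over $k$ proves (ii).

*5) The threshold.* Every $P>0$ arises from $Q=P(1-aF)>0$, so $\beta$ ranges over all of $(0,1)$. Hence $\theta<1$ for all costs exactly when $4(1-a^2)\ge1$. Otherwise some cost has $\theta>1$. □

### E. Proof of Theorem 3

Part (i) follows from Lemma 3. For (iii), $P$ is bounded by the cost matrix of the zero input. So $K\to0$ as $R\to\infty$, and (6) applies.

For (ii), we may assume by (i) that $A$ is Schur stable. Then $\alpha(s)=\det(I-sA)$ has no zero in the closed unit disk. The harmonic function $\operatorname{Re}(s/\alpha(s))$ is nonconstant and vanishes at $0$, so it is negative at some $s_0\ne-1$ on the unit circle.

Since $(1+s_0)^2=s_0(2+2\operatorname{Re}s_0)$, we can fix $t<1$ close to $1$ such that $\chi(s)=(1+ts)^2$ satisfies
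$$\operatorname{Re}\big(\chi(s_0)/\alpha(s_0)\big)<0 . \tag{14}$$

By controllability, the entries of $\alpha(s)(I-sA)^{-1}B$ span the polynomials of degree less than $n$. As $n\ge3$, there is a row $C_0$ with $C_0(I-sA)^{-1}B=\chi(s)/\alpha(s)$. Take $Q=C_0^\top C_0+\varepsilon I$ and $R=\varepsilon$.

The Riccati equation gives, also for complex vectors,
$$\|z\|_Q^2+R|u|^2+\|Az+Bu\|_P^2-\|z\|_P^2=\bar R\,|u-Kz|^2 .$$
For $|s|=1$, insert $u=1$ and $z=s(I-sA)^{-1}B$, so that $Az+Bu=z/s$. This yields
$$\bar R\,|g(s)|^2=R+\|(I-sA)^{-1}B\|_Q^2 .$$
Hence $\bar R\,|\det(I-sF)|^2\to|\chi(s)|^2$ on the circle as $\varepsilon\to0$.

Since $F$ is Schur stable, the polynomials $\det(I-sF)$ have bounded coefficients. Along a subsequence they converge to a polynomial $\tilde\chi$ with $\tilde\chi(0)=1$ and no zero in the open disk. On the circle, $|\tilde\chi|$ is a positive constant multiple of $|\chi|$.

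Thus $\tilde\chi/\chi$ is analytic and zero-free on the closed disk, with constant modulus on its boundary. It is therefore constant, and $\tilde\chi=\chi$. By (14), $\operatorname{Re}g(s_0)<0$ for some $\varepsilon>0$, and Lemma 3 gives $\kappa^*<0$. □

## References

[1] X. Zhang, J. Liu, X. Xu, S. Yu, and H. Chen, "Robust learning-based predictive control for discrete-time nonlinear systems with unknown dynamics and state constraints," arXiv:1911.09827.

[2] X. Zhang, W. Pan, R. Scattolini, S. Yu, and X. Xu, "Robust tube-based model predictive control with Koopman operators–Extended version," arXiv:2108.13011.

[3] X. Xu, H. Chen, C. Lian, and D. Li, "Learning-based predictive control for discrete-time nonlinear systems with stochastic disturbances," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, 2018.

[4] A. Heydari and S. N. Balakrishnan, "Finite-horizon control-constrained nonlinear optimal control using single network adaptive critics," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, 2013.

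[5] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *Proc. ICML*, 1995.

[6] P. J. Werbos, "Stable adaptive control using new critic designs," arXiv:adap-org/9810001.

[7] M. Fairbank and E. Alonso, "The divergence of reinforcement learning algorithms with value-iteration and function approximation," in *Proc. IJCNN*, 2012; arXiv:1107.4606.

[8] M. Zhou and J. Lu, "Single timescale actor-critic method to solve the linear quadratic regulator with convergence guarantees," *J. Mach. Learn. Res.*, vol. 24, no. 222, 2023.

[9] H. Na and D. Lee, "Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR," arXiv:2612.43293.

[10] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[11] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

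[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[13] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[14] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[15] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Rev.*, vol. 38, 1996.
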